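# All-Order Bias Expansions and Unbiased Long-Time Averages for McKean–Vlasov SDEs with Hyperbolic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the long-time simulation of McKean–Vlasov stochastic differential equations (MVSDEs) whose law need not converge, and may oscillate periodically or chaotically. We work on the torus, with smooth coefficients and uniformly elliptic noise, and assume that the recurrent dynamics of the law is uniformly hyperbolic. Suppose that this dynamics has a single Sinai–Ruelle–Bowen (SRB) measure. For smooth observables, we prove that the average over $[0,T]$ of the Euler system with $N$ particles and step $1/N$ has an expansion to every order in $1/N$, up to fluctuations of mean square $O(T^{-1}\log N)$. The leading term is the SRB average. This average can therefore be computed to root mean square error $\epsilon$ at cost $O(\epsilon^{-2-\delta})$, for every $\delta>0$. We also obtain an unbiased estimator with finite variance. It attains the same cost with high probability, although its expected cost is infinite. An example shows that the SRB average can differ from the average under the stationary distribution, even when that distribution is unique.

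## 1. Introduction

This article concerns the MVSDE on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$
$$
dX_t=a\big(X_t,\bar\xi(X_t,\mu_t)\big)dt+b\big(X_t,\bar\xi(X_t,\mu_t)\big)dW_t,\qquad \bar\xi(y,\mu)=\int\xi(y,y')\mu(dy'). \tag{1.1}
$$
Here $\mu_t$ is the law of $X_t$, $W$ is a $d$-dimensional Brownian motion, and the kernel $\xi$ may be vector valued. One usually simulates (1.1) with $N$ interacting particles, a time step $\Delta$ and a long horizon $T$.

Awadelkarim, Chada and Jasra [1] randomize these three parameters to remove the bias of such a simulation. They work on $\mathbb R^d$, under a dissipativity condition which forces $\mu_t$ to converge to a stationary distribution $\pi$, and they leave finite variance as a conjecture. Related schemes are analysed under contractivity in [2, 3]. Expansions of the particle bias in powers of $1/N$ are known on finite horizons [4]. Weak error bounds and expansions that are uniform in time are known when the law relaxes to equilibrium [5, 6, 7].

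However, many mean-field models do not relax. Periodic laws occur for interacting oscillators and neurons [8, 9] and for descent–ascent dynamics [10]. Near a stable cycle, Luçon and Poquet [9] describe the diffusion of the phase over times of order $N$. In general, limit points of the stationary laws of the empirical measure are invariant for the mean-field flow [11], but a chaotic flow has uncountably many invariant measures. Finite-horizon expansions do not help either, because their constants grow exponentially in $T$. We therefore ask whether the bias of a long simulation can still be removed efficiently when the mean-field dynamics amplifies errors.

The closest results concern finite-dimensional dynamical systems. Kifer and Young [12, 13] proved that small noise selects the SRB measure of a hyperbolic attractor. Spectral perturbation theory for Anosov systems is developed in [14, 15]. For a particle system the phase space is infinite dimensional, and the noisy process lives on the singular set of empirical measures. Our proof uses Kifer's idea of estimating the probability of following a given orbit. Formal weak-noise corrections along orbits appear in [16]. We construct such corrections to every order for the particle system, prove two-sided estimates with them, and sum over orbits by the thermodynamic formalism.

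### 1.1. Contributions

Our results assume smooth elliptic coefficients (A1), uniform hyperbolicity (A2), and $\Delta\le1/N$. The interaction may be strong and may enter the diffusion coefficient.

- We expand the time averages of the particle system to every order in $1/N$ (Theorem 3.2). Equilibria, limit cycles and hyperbolic strange attractors are treated together. When hyperbolicity holds globally, the initial configuration is arbitrary and the invariant law has a corresponding expansion (Corollary 3.3).
- When there is one SRB measure, we compute its averages at cost $\epsilon^{-2-\delta}$, and construct an unbiased estimator with finite variance (Theorem 3.4). The algorithm uses no information about the geometry of the attractor.
- We give a chaotic example on the circle whose unique stationary distribution differs from what simulation observes (Proposition 4.1).

Section 2 describes the method and Section 3 states the results. The example is in Section 4, and Section 5 concludes. The proof of the expansion is in the appendix.

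## 2. Method

### 2.1. Overview of the Method and the Notation

We run ordinary Euler particle systems of a few small sizes for a long time, extrapolate in $1/N$, and randomize the level.

Let $\mathcal P$ be the set of probability measures on $\mathbb T$. Write $a_\mu(y)=a(y,\bar\xi(y,\mu))$, define $b_\mu$ likewise, and put $\Gamma_\mu=b_\mu b_\mu^\top$. An *observable* is a function $F(\mu)=g(\mu(\varphi_1),\dots,\mu(\varphi_k))$ with $g$ and the $\varphi_i$ smooth.

### 2.2. Discretization

Let $N\ge2$, $1/\Delta\in\mathbb N$ and $\Delta\le1/N$. For $t\in\Delta\mathbb N_0$ set
$$
X^i_{t+\Delta}=X^i_t+a_{\mu_t^N}(X^i_t)\Delta+b_{\mu_t^N}(X^i_t)(W^i_{t+\Delta}-W^i_t),\qquad \mu_t^N=\frac1N\sum_{i=1}^N\delta_{X^i_t}, \tag{2.1}
$$
with independent Brownian motions $W^i$. We keep $\mu^N_t$ constant between grid times. Let
$$A(N,T)=\frac1T\int_0^TF(\mu_t^N)\,dt,$$
computed with $\Delta=1/N$ and with all particles started at a point $y_0$. Counting function evaluations, arithmetic operations and Gaussian draws, $A(N,T)$ costs $O(TN^3)$.

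### 2.3. Overall Strategy

Fix $m\ge1$. For $1\le k\le m$ let $w_k=\prod_{j\le m,\,j\ne k}k/(k-j)$. By Lagrange interpolation,
$$\sum_kw_k=1,\qquad\sum_kw_kk^{-j}=0\quad(1\le j<m). \tag{2.2}$$
For $l\ge0$ define
$$N_l=\lceil2^{1+l/(2m)}\rceil,\qquad B_l=\sum_{k=1}^mw_kA(kN_l,2^l),\qquad B_{-1}=0 .$$
This is Richardson extrapolation, as in [17]. We combine it with the randomization of [18, 19].

**Algorithm 1 (unbiased estimator).**

1. Draw $L$ from $\mathbb P_L(l)\propto(l+1)^32^{-l}$, $l\ge0$.
2. Simulate $B_L$ and $B_{L-1}$.
3. Return $\widehat\rho(F)=(B_L-B_{L-1})/\mathbb P_L(L)$.

## 3. Theoretical Results

### 3.1. Notation

Fix an integer $s>d/2+4$, and let $\|\cdot\|$ be the norm of the Sobolev space $H^{-s}(\mathbb T)$. Let $H_0$ and $H_1$ be its elements of total mass $0$ and $1$. The set $\mathcal P$ is compact and convex in $H_1$. The law in (1.1) solves
$$\dot\mu=\mathsf A(\mu)\mu,\qquad \mathsf A(\mu)v=-\nabla\cdot(a_\mu v)+\tfrac12\nabla^2:(\Gamma_\mu v).$$
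We denote this semiflow by $\Phi_t$. Measures on an invariant set are denoted by $x$, with $x_t=\Phi_tx$ and $\dot x=\mathsf A(x)x$. An *entire* orbit is a solution defined for all $t\in\mathbb R$.

A $\delta$-pseudo-orbit is a sequence with $\|\nu_{j+1}-\Phi_1\nu_j\|\le\delta$. A point is *chain recurrent* if it lies on a periodic $\delta$-pseudo-orbit for every $\delta>0$.

**Definition 3.1.** A compact set $\Lambda\subset\mathcal P$ is a *basic set* if the following hold.

1. It is the $\omega$-limit set of one of its points.
2. It contains every entire orbit in $\mathcal P$ that stays sufficiently close to it.
3. For $x\in\Lambda$ there is a splitting $H_0=E^u_x\oplus\mathbb R\dot x\oplus E^s_x$, whose projections are norm continuous in $x$ and commute with $D\Phi_t$. The map $D\Phi_t:E^u_x\to E^u_{x_t}$ is bijective, and for some $C,\lambda>0$,
$$\|D\Phi_t|_{E^s}\|+\|(D\Phi_t|_{E^u})^{-1}\|\le Ce^{-\lambda t}.$$

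A basic set is connected, so it either is one equilibrium or contains none. The space $E^u$ has finite dimension, because $D\Phi_1$ is compact. Put $J_t(x)=|\det D\Phi_t|_{E^u_x}|$, with $J_t=1$ if $E^u=\{0\}$.

An invariant probability measure $\rho$ on $\Lambda$ is an *SRB measure* if its entropy satisfies Pesin's formula, $\mathrm{ent}(\rho)=\rho(\log J_1)$. On a stable equilibrium this is the point mass, and on a stable cycle it is the average over a period. Unstable equilibria and cycles carry none.

### 3.2. Assumptions

**(A1)** The functions $a,b,\xi$ are smooth and bounded, with all derivatives bounded, and $bb^\top\ge c_0I$ for some $c_0>0$.

**(A2)** There is a nonempty compact set $\mathcal U\subset\mathcal P$ which $\Phi_1$ maps into its interior relative to $\mathcal P$. The chain recurrent points of $\Phi_1|_{\mathcal U}$ lie in finitely many disjoint basic sets $\Lambda_1,\dots,\Lambda_n\subset\mathcal U$.

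With $\mathcal U=\mathcal P$, (A2) is the analogue of Smale's Axiom A with no cycles. It can also be used locally. If $\delta_{y_0}$ lies in the basin of an asymptotically stable basic set, one can take for $\mathcal U$ a sublevel set of a Lyapunov function, and then $n=1$.

### 3.3. Expansion of the Bias

**Theorem 3.2.** Assume (A1–2). Each $\Lambda_i$ carries at most one SRB measure, and at least one of them carries one. Label the sets so that these measures are $\rho_1,\dots,\rho_r$. Let $\iota(\mu)$ be the index of a nearest set among $\Lambda_1,\dots,\Lambda_r$.

For each observable $F$ there are polynomials $c_{ij}$, with $c_{i0}=\rho_i(F)$, such that for every $m\ge1$,
$$
\mathbb E\left|\frac1T\int_0^T\Big(F(\mu_t^N)-\sum_{j=0}^{m-1}\frac{c_{\iota(\mu_t^N),j}(N\Delta)}{N^j}\Big)dt\right|^2\le C\Big(\frac{\log N}{T}+\frac1{N^{2m}}\Big). \tag{3.1}
$$
The constant $C$ is uniform over $N\ge2$, $\Delta\le1/N$, initial configurations with $\mu^N_0\in\mathcal U$, and integers $1\le T\le e^{\sqrt N}$. If $\mathcal U=\mathcal P$, no upper bound on $T$ is needed.

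The chain (2.1) has a positive continuous transition density on a compact space, so it is uniformly ergodic. Let $\mathbb Q_{N,\Delta}$ be the stationary law of its empirical measure.

**Corollary 3.3.** Assume (A1–2) with $\mathcal U=\mathcal P$. For every observable $F$ and every $m$, uniformly in $\Delta\le1/N$,
$$\mathbb Q_{N,\Delta}(F)=\sum_{i=1}^r\mathbb Q_{N,\Delta}(\iota=i)\sum_{j=0}^{m-1}\frac{c_{ij}(N\Delta)}{N^j}+O(N^{-m}).$$

*Proof.* Start the chain in stationarity, apply Jensen's inequality to (3.1), and let $T\to\infty$. ∎

### 3.4. Unbiasedness and Cost of the Estimator

**Theorem 3.4.** Assume (A1–2), $r=1$ and $\delta_{y_0}\in\mathcal U$. Write $\rho=\rho_1$, and let $F$ be an observable.

1. For a suitable $l=l(\epsilon)$, $B_l$ approximates $\rho(F)$ with root mean square error at most $\epsilon$, at deterministic cost $O(\epsilon^{-2-4/m})$.
2. The output of Algorithm 1 has mean $\rho(F)$ and finite variance.
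3. An average of $O(\epsilon^{-2})$ independent outputs has root mean square error at most $\epsilon$. Its cost exceeds $K\epsilon^{-2-4/m}$ with probability at most $CK^{-m/(m+2)}$.

*Proof.* Every run has $N\Delta=1$, so all runs share the same coefficients $c_{1j}(1)$. The restriction on $T$ holds for all but finitely many $l$. Hence (2.2) and (3.1) give
$$\mathbb E|B_l-\rho(F)|^2\le C(l+1)2^{-l}.$$
The cost of $B_l$ is $O(2^{l(1+3/(2m))})$, which proves the first claim.

The same bound gives $\sum_l\mathbb E|B_l-B_{l-1}|<\infty$. Therefore $\mathbb E\widehat\rho(F)=\lim_l\mathbb EB_l=\rho(F)$, and
$$\mathbb E\widehat\rho(F)^2=\sum_l\frac{\mathbb E|B_l-B_{l-1}|^2}{\mathbb P_L(l)}\le C\sum_l(l+1)^{-2}<\infty .$$

Finally, let $p=m/(m+2)$. Since $p(1+3/(2m))<1$, the cost of one output has a finite $p$th moment. By subadditivity of $t\mapsto t^p$, the total cost has $p$th moment $O(\epsilon^{-2})$. Markov's inequality gives the third claim. ∎

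### 3.5. Discussion

On a chaotic attractor, the empirical measure cannot be expected to follow a prescribed solution for much longer than $\log N$. It does follow some solution for a very long time. We show that the probability of following the orbit of $x$ for a length $L$ is $\exp\int_0^L\kappa(x_t)dt$, up to a power of $N$, where $\kappa$ is a series in $1/N$ with Hölder coefficients. Summing over orbits gives the topological pressure of $\kappa$. The pressure is analytic, and this yields the expansion. No mixing rate for the flow is required.

**Remark 3.5.** The estimator of [1] telescopes the time averages of an auxiliary particle driven by $\mu^N$, with, for example, $N=l$ and $\Delta=2^{-l}$. Suppose that (A1–2) hold with $\mathcal U=\mathcal P$ and $r=1$, and let $F(\mu)=\mu(\varphi)$. By Remark A.3 and Corollary 3.3, the means of these averages tend to $\rho(F)$ as $T\to\infty$ and then $l\to\infty$. The next section shows that without dissipativity this limit need not be $\pi(\varphi)$.

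## 4. A Chaotic Example

**Proposition 4.1.** There is an MVSDE on the circle, with $b=\sqrt2$, that satisfies (A1–2) with $\mathcal U=\mathcal P$ and $r=1$. Its only stationary distribution $\pi$ is uniform. Its SRB measure has positive entropy, and $\int\mu(\varphi)\rho(d\mu)\ne\pi(\varphi)$ for $\varphi(y)=\cos2y$.

*Proof.* In cylindrical coordinates $(\varrho,\phi,p_3)$ on $\mathbb R^3$, consider
$$\dot\varrho=\varrho(1-\varrho^2),\qquad\dot\phi=1,\qquad\dot p_3=\varrho^2-p_3 .$$
Its chain recurrent set consists of a saddle at $0$ and an attracting cycle. Modify the field inside a trapping solid torus around the cycle, contained in $\{p_3>2/3\}$, so that the return map is a Plykin map of the disc [20, §17.2]. This is possible because orientation-preserving embeddings of a disc into its interior are isotopic.

The new field $v$ has a hyperbolic chain recurrent set, made of the saddle, finitely many repelling cycles and one strange attractor. Also $p\cdot v(p)<0$ when $|p|$ is at least some $R$.

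Let $e=\sqrt2(\cos y,\sin y,\cos2y)$ and $(\lambda_1,\lambda_2,\lambda_3)=(1,1,4)$. Let $\eta:\mathbb R^3\to[0,1]$ be smooth, compactly supported, and equal to $1$ for $|p|\le R+2$. Define
$$\xi(y,y')=e(y'),\qquad G_j(p)=\eta(p)\Big(p_j+\frac{\delta v_j(p)}{\lambda_j}\Big),\qquad a(y,\bar\xi)=\varepsilon\sum_jG_j(\bar\xi/\varepsilon)e_j'(y).$$
Write the density with respect to the uniform law as $1+\varepsilon u$, with $u=p\cdot e+u^\perp$ and $p=\langle u,e\rangle$. Then
$$\partial_tu=u''+\sum_j\lambda_jG_j(p)e_j-\varepsilon\Big(u\sum_jG_j(p)e_j'\Big)'.$$
For small $\varepsilon$, energy estimates give $\|u\|_{L^2}\le C$ and $\|u^\perp\|_{L^2}\le C\varepsilon$ on entire orbits. On such orbits $\dot p_j=\delta\eta v_j-(1-\eta)\lambda_jp_j+O(\varepsilon)$, which forces $|p|\le R$ when $\varepsilon\ll\delta$.

Near this region the linear part has a three-dimensional kernel, and the rest of its spectrum lies in $(-\infty,-4]$. The nonlinearity is $\delta v(p)\cdot e+O(\varepsilon)$ in $C^3(L^2,H^{-1})$. Fix $\delta$ small and cut off the nonlinearity. The centre manifold theorem [21, Ch. 6] gives a normally contracting invariant graph over $p$ that contains these entire orbits. As $\varepsilon\to0$, the reduced field converges in $C^1$ to $\delta v$ on $|p|\le R+1$.

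A hyperbolic chain recurrent set persists under $C^1$-small perturbations [22]. The persisting sets lie in $\mathcal P$ by Lemma A.1. Adding the normal directions to $E^s$ makes them basic sets in $L^2$, and hence in $H^{-s}$ by parabolic smoothing. Every chain recurrent point of $\Phi_1$ is chain recurrent within the set of entire orbits, so (A2) holds.

The only equilibrium is $u=0$. Only the attractor can carry an SRB measure, whose entropy is $\rho(\log J_1)>0$. On the attractor $\mu(e_3)>\varepsilon/2$, whereas $\pi(e_3)=0$. ∎

## 5. Conclusion

For smooth elliptic MVSDEs on the torus, uniform hyperbolicity can replace contraction in the analysis of long simulations. The bias expands to all orders and, when there is one SRB measure, can be removed at nearly the canonical Monte Carlo cost. Several questions remain.

- Algorithm 1 has infinite expected cost. It would be of interest to couple its levels so as to make that cost finite.
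- Unbounded state spaces and degenerate noise, as in the neuron model of [1], are not covered.
- When $r>1$, we do not identify the weights in Corollary 3.3.
- Attractors of Lorenz type are not uniformly hyperbolic and would require other methods.

## Appendix A. Proof of the Expansion

### A.1. Notation

Write $\mu_t=\mu_t^N$, $\sigma=N^{-1/2}$ and $h=N\Delta\in(0,1]$. We may take $N$ large. Constants $c,C>0$ do not depend on $N,\Delta,T$, the initial configuration or the reference orbit.

Until Section A.7, $\Lambda$ is one fixed basic set, $\Pi^u$ is the projection on $E^u$, and $S_t\kappa(x)=\int_0^t\kappa(x_u)du$. We fix an integer $\tau\ge2$ so large that the factors $Ce^{-\lambda\tau}$ arising below are at most $1/4$. Put
$$\mathsf L_xV=\mathsf A(x)V+(D\mathsf A(x)V)x,\qquad Q_\mu(\varphi,\varphi')=\mu(\nabla\varphi^\top\Gamma_\mu\nabla\varphi').$$
We extend $Q_\mu:(\varphi\otimes\varphi')=Q_\mu(\varphi,\varphi')$ linearly to smooth kernels. Smooth functions modulo constants are identified with linear forms on $H_0$.

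### A.2. Outline of the Results and Structure

Section A.3 shows that the particle system is a pseudo-orbit of $\Phi$. Section A.4 adapts classical hyperbolic theory to our setting. Section A.5 constructs an approximate martingale along each orbit. Section A.6 uses it to bound, from above and below, the probability of following that orbit. Section A.7 sums these bounds.

### A.3. The Flow and the Particle System

We use the following facts from linear parabolic theory [23, 24]. Let $\nu_t$ be a bounded path in $H_1$. Gårding's inequality holds:
$$\langle\mathsf A(\nu_t)v,v\rangle_{H^k}\le-c\|v\|_{H^{k+1}}^2+C_k\|v\|_{H^k}^2 .$$
Let $K_t$ be integral operators with kernels bounded in every $C^k$. The propagator of $\mathsf A(\nu_t)+K_t$ is bounded on every $H^k$ over bounded times, and maps $H^{-k}$ boundedly into $H^k$ in unit time. When $K_t=0$, its unit-time kernel is bounded below. By Doeblin's argument it then contracts $H_0$ exponentially.

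**Lemma A.1.**

1. For each $T$, the maps $\Phi_t$, $t\le T$, extend to a neighbourhood of $\mathcal P$ in $H_1$, with uniformly bounded first and second derivatives. They are jointly smooth in $(t,\mu)$ for $t>0$.
2. A bounded entire orbit in $H_1$ lies in $\mathcal P$. Its density is uniformly bounded below, and all its space and time derivatives are uniformly bounded. Two such orbits that agree at one time coincide. In particular, $\Phi$ is a flow on $\Lambda$.

*Proof.* The space $\mathbb W=L^2(0,T;H^{1-s})\cap H^1(0,T;H^{-1-s})$ embeds in $C([0,T];H^{-s})$. The map
$$(\beta,\nu)\mapsto(\dot\nu-\beta\mathsf A(\nu)\nu,\ \nu_0)$$
is smooth from $(0,\infty)\times\mathbb W$ to $L^2(0,T;H^{-1-s})\times H^{-s}$. At a probability-valued solution, its derivative in $\nu$ is the Cauchy operator of $\beta\mathsf A(\nu_t)$ plus a bounded perturbation on $H^{-s}$. This is an isomorphism by Gårding's inequality and Lions' theorem [23]. Since $\beta$ rescales time, the implicit function theorem and compactness of $\mathcal P$ give the first claim.

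Given a bounded entire orbit $\nu$, compare it with a probability solution of $\dot v=\mathsf A(\nu_t)v$ started in the remote past. The difference lies in $H_0$ and decays, so $\nu_t\in\mathcal P$. The bounds follow from the linear facts above.

The difference $v$ of two entire orbits satisfies $\|\dot v-\frac12\nabla\cdot(\Gamma_{\nu_t}\nabla v)\|_{L^2}\le C\|v\|_{H^1}$, with $\Gamma_{\nu_t}$ Lipschitz in time. By backward uniqueness [25], $v$ vanishes identically if it vanishes once. ∎

Call a time interval *$R$-quiet* if $\|\mu_{t+u}-\Phi_u\mu_t\|\le R\sigma$ for all grid times $t,t+u$ in it with $0\le u\le\tau$.

**Lemma A.2.** From any initial configuration,
$$\mathbb P([0,T]\text{ is not }R\text{-quiet})\le C(1+T)e^{-cR^2},\qquad\mathbb P(\|\mu_\Delta-\mu_0\|>R\sigma\sqrt\Delta)\le Ce^{-cR^2}.$$

*Proof.* In this proof, interpolate (2.1) continuously with frozen coefficients. Itô's formula gives
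$$d\mu_t=\mathsf A(\mu_t)\mu_tdt+\mathsf e_tdt+dM_t .$$
The martingale $M$ has quadratic variation at most $C\sigma^2t$ in $H^{1-s}$. By the exponential inequality for Hilbert-valued martingales [26], $\sup_{u\le t}\|M_u\|_{H^{1-s}}/(\sigma\sqrt t)$ has uniformly Gaussian tails. Since $\Delta\le\sigma\sqrt\Delta$, the second claim follows.

Let $\underline t$ be the last grid time before $t$. Then $\|\mathsf e_t\|\le CN^{-1}\sum_i|X^i_t-X^i_{\underline t}|$. As $\Delta\le\sigma^2$, Jensen's inequality gives $\mathbb E\exp(c\sigma^{-2}\int_0^{\tau+1}\|\mathsf e_t\|^2dt)\le C$.

Put $\nu_t=\Phi_t\mu_0$ and $w=\mu-\nu-M$. Then
$$\dot w=\mathsf A(\mu)(w+M)+(\mathsf A(\mu)-\mathsf A(\nu))\nu+\mathsf e .$$
Gårding's inequality yields $\frac d{dt}\|w\|^2\le C(\|w\|^2+\|M\|_{H^{1-s}}^2+\|\mathsf e\|^2)$. The same pathwise estimate applies from every starting time in $[0,1]$. Gronwall's lemma and a union bound over unit intervals finish the proof. ∎

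**Remark A.3.** Let $\bar\mu_t$ be the conditional law of an extra Euler particle driven by $(\mu_t)$. It solves $\dot{\bar\mu}=\mathsf A(\mu_t)\bar\mu+O(\sigma)$, with the error in mean square. The preceding energy estimate and the contraction of $H_0$ give $\mathbb E\|\bar\mu_t-\mu_t\|\le C(\sigma+e^{-ct})$.

### A.4. Shadowing and Pressure

**Lemma A.4.** There is $\delta_0>0$ with the following properties.

(a) Let $(\nu_j)_{j\in\mathbb Z}\subset\mathcal P$ stay within $\delta_0$ of $\Lambda$, with $d_j=\|\nu_{j+1}-\Phi_\tau\nu_j\|\le\delta_0$. Then there are $x\in\Lambda$ and times $\beta_j$ such that
$$\|x_{\beta_j}-\nu_j\|+|\beta_{j+1}-\beta_j-\tau|\le C\sup_i(2/3)^{|i-j|}d_i .$$

(b) Suppose $\Lambda$ is not an equilibrium. Let $x,\tilde x\in\Lambda$, and let $\alpha$ be continuous with $\alpha(0)=0$. Suppose that $D(t)=\|\tilde x_{\alpha(t)}-x_t\|\le\epsilon\le\delta_0$ on $[0,T]$. Then $|\alpha(t)-t|\le C\epsilon$ on $[0,T]$, and for some $|u|\le C\epsilon$,
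$$\|\tilde x_{t+u}-x_t\|\le C\big(e^{-ct}D(0)+e^{-c(T-t)}D(\tau\lfloor T/\tau\rfloor)\big).$$

*Proof.* Choose $x^j\in\Lambda$ nearest to $\nu_j$. For $w_j=(v_j,u_j)\in(E^u_{x^j}\oplus E^s_{x^j})\times\mathbb R$, put
$$\mathcal H(w)_j=\nu_{j+1}+v_{j+1}-\Phi_{\tau+u_j}(\nu_j+v_j).$$
At an equilibrium, omit $u_j$. Let $A_j$ consist of the stable and unstable diagonal blocks of $D\Phi_\tau(x^j)$, for the splittings at $x^j$ and $x^{j+1}$. Set
$$(\mathcal Lw)_j=v_{j+1}-A_jv_j-u_j\dot x^{j+1}.$$
To solve $\mathcal Lw=g$, sum the stable components forwards and the unstable components backwards, and read $u_j$ from the remaining component. This gives $|(\mathcal L^{-1}g)_j|\le C\sum_i2^{-|i-j|}\|g_i\|$.

The $j$th component of $\mathcal H-\mathcal H(0)-\mathcal L$ depends only on $w_j$. Its Lipschitz constant is as small as we wish on a small ball of $\ell^\infty$, when $\delta_0$ is small. Thus $\mathcal H$ has a zero in that ball, by the contraction principle. Using weighted supremum norms, every $w$ in the ball satisfies
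$$|w_j|\le C\sup_i(2/3)^{|i-j|}\|\mathcal H(w)_i-\mathcal H(0)_i\|. \tag{A.1}$$
The zero defines an entire orbit near $\Lambda$. It lies in $\mathcal P$ by Lemma A.1, and hence in $\Lambda$. This proves (a).

For (b), note that $\|\tilde x_t-\tilde x_{t'}\|\ge c|t-t'|$ for nearby times. For $0\le v\le\tau$, the points $\tilde x_{\alpha(t+v)}$ and $\tilde x_{\alpha(t)+v}$ are $C\epsilon$-close. Continuity therefore gives $|\alpha(t+v)-\alpha(t)-v|\le C\epsilon$.

Take $\nu_j=x_{j\tau}$ and $k=\lfloor T/\tau\rfloor$. For $0\le j\le k$, choose $\beta_j=\alpha(j\tau)+O(D(j\tau))$ so that $v_j=\tilde x_{\beta_j}-x_{j\tau}$ lies in $E^u\oplus E^s$. Put $u_j=\beta_{j+1}-\beta_j-\tau$ for $0\le j<k$, and set all other entries of $w$ to zero.

Then $\mathcal H(0)=0$, and $\mathcal H(w)$ vanishes except at $j=-1$ and $j=k$. So (A.1) bounds $v_j$ and $u_j$ by two geometric sequences. Summing the $u_j$ gives $|\alpha(t)-t|\le C\epsilon$. For the last claim, take $u=\beta_j-j\tau$ at an index where the geometric bound is smallest. ∎

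For Hölder $\kappa:\Lambda\to\mathbb R$, the *pressure* is $P(\kappa)=\sup_\rho\{\mathrm{ent}(\rho)+\rho(\kappa)\}$, over invariant probability measures. The terms $(L,\epsilon)$-separated and $(L,\epsilon)$-spanning refer to the distance $\sup_{0\le t\le L}\|x_t-\tilde x_t\|$.

**Proposition A.5.** Let $\kappa$ range over a bounded subset of a finite-dimensional space of Hölder functions.

1. The supremum has a unique maximizer $\rho_\kappa$. The function $P$ is real analytic, with derivative $\rho_\kappa$.
2. For a small fixed $\epsilon_0$, every maximal $(L,\epsilon_0)$-separated set $\mathcal E_L$ satisfies $\sum_{x\in\mathcal E_L}e^{S_L\kappa(x)}\ge ce^{LP(\kappa)}$.
3. For $\eta\le1/2$ there is an $(L,\eta)$-spanning set on which $\sum_xe^{S_L\kappa(x)}\le C\eta^{-C}(1+L)e^{LP(\kappa)}$.

*Proof.* The case of an equilibrium is trivial. Otherwise, apply Lemma A.4(a) to the past of $x$ followed by the future of a nearby point $\tilde x$. We obtain a nearby point that is forward asymptotic to $\tilde x$ and backward asymptotic to $x_v$, for a small $v$.

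Lemma A.4(b), applied on arbitrarily long intervals, shows that this point and $v$ are locally unique, and hence continuous in $(x,\tilde x)$. It also shows that distances on local strong stable and unstable sets contract by a factor $Ce^{-ct}$, in forward and backward time respectively. So $\Phi|_\Lambda$ is a Smale flow, as defined in [27] and [28, §3.1].

By Pollicott's theorem [27, Theorem 1], a transitive Smale flow is a continuous finite-to-one factor of a suspension over an irreducible shift of finite type, with a continuous positive roof $\mathsf r$. Let $\varpi$ be the restriction of the factor map to the base.

As stressed in [28], Hölder regularity needs a separate argument. Fix $\epsilon\ll\min(\epsilon_0,\inf\mathsf r)$. Recode by long blocks, so that sequences with the same zeroth symbol have $\epsilon$-close roofs and orbit pieces. If two sequences agree on $[-k,k]$, Lemma A.4(b) shows that their images are $Ce^{-ck}$-close after a time shift $O(\epsilon)$.

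For each symbol, slide the images along the flow, for a time $O(\epsilon)$, onto one uniformly transverse hyperplane. The remaining time shift is then $O(e^{-ck})$, so the new $\varpi$ is Hölder. The new roof is positive, and it is Hölder by transversality.

Now $\bar\kappa=(S_{\mathsf r}\kappa)\circ\varpi$ is Hölder, and finite-to-one factors preserve entropy. We use the following results from [29, 30].

- The shift pressure $P_{\rm sh}$ is analytic on Hölder functions, each of which has a unique equilibrium state.
- The partition sum over words of length $k$ is at most $Ce^{kP_{\rm sh}}$.
- The number $P(\kappa)$ is the root $p$ of $P_{\rm sh}(\bar\kappa-p\mathsf r)=0$, and the equilibrium states of the flow and the shift correspond.

With the implicit function theorem, these give claim 1.

Assign to each point of $\mathcal E_L$ a word that codes its orbit on $[0,L]$ and has roof sum $L+O(1)$. By Lemma A.4(b), boundedly many points share a word. There are $O(1+L)$ possible word lengths, so
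$$Z_L:=\sum_{\mathcal E_L}e^{S_L\kappa}\le C(1+L)e^{LP(\kappa)}.$$
Take $\ell=C\log(1/\eta)$. By Lemma A.4(b), the points $x_{\ell+u}$ with $x\in\mathcal E_{L+2\ell}$ and $u\in c\eta\mathbb Z\cap[-1,1]$ are $(L,\eta)$-spanning. This proves claim 3. It also shows that $P(\kappa)$ is the growth rate of the separated sums at any small fixed scale.

Finally, a $(kL,3\epsilon_0)$-separated set injects into $\mathcal E_L^k$, by approximating each of its $k$ orbit pieces. By Lemma A.4(b), each approximation changes $S_L\kappa$ by $O(1)$. Its sum is therefore at most $(CZ_L)^k$. Letting $k\to\infty$ gives claim 2. ∎

### A.5. An Approximate Martingale Along Each Orbit

Put $\omega_x=\dot x/\|\dot x\|_{L^2}^2$, or $\omega_x=0$ at an equilibrium. Given a reference point $x\in\Lambda$, define an adapted phase $\theta_t$ and a rescaled deviation $V_t$ by $\theta_0=0$ and
$$V_t=\sigma^{-1}(\mu_t-x_{\theta_t}),\qquad\theta_{t+\Delta}=\theta_t+\Delta\big(1+\sigma\langle V_t,\omega_{x_{\theta_t}}\rangle\big). \tag{A.2}$$

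This feedback damps the direction of the flow. Indeed, let $\hat U_t$ be the propagator of $\hat{\mathsf L}_xV=\mathsf L_xV-\langle V,\omega_x\rangle\dot x$ along $x_t$. Then
$$\hat U_tV=D\Phi_tV-e_t\dot x_t,\qquad\dot e_t=\langle D\Phi_tV,\omega_{x_t}\rangle-e_t,\quad e_0=0. \tag{A.3}$$
Hence $\Pi^u\hat U_t=D\Phi_t\Pi^u$, while $\hat U_t$ preserves $\ker\Pi^u$ and contracts it exponentially.

Call a finite sum $p(x,V)=\sum_k\langle V^{\otimes k},p^{(k)}_x\rangle$ a *tame polynomial* if its kernels satisfy two conditions:

- all derivatives of $(t,y)\mapsto p^{(k)}_{x_t}(y)$ are bounded, uniformly in $x\in\Lambda$;
- the map $x\mapsto p^{(k)}_x$ is Hölder into $L^2(\mathbb T^k)$.

By interpolation, each derivative of the kernels is then Hölder in $x$. Write $\partial$ for differentiation along the flow and $D$ for differentiation in $V$. Tameness is preserved by products, differentiation and contraction of kernels. The kernels $x$, $\dot x$ and $\omega_x$ are tame by Lemma A.1.

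We use the following observation twice.

**(H)** If the functions $g_t$ are bounded by $Ce^{-ct}$ and have $\alpha$-Hölder constants at most $Ce^{Ct}$, then $\int_0^\infty g_tdt$ is Hölder. To see this, split the integral at a small multiple of $\log(1/\|x-\tilde x\|)$.

Let $Y_x$ be the annihilator of $\mathbb R\dot x\oplus E^s_x$, and let $\psi$ be a basis of it. Define a basis $\psi_t$ of $Y_{x_t}$ by $\psi_t\circ D\Phi_t(x)=\psi$. It decays exponentially. Introduce the matrices
$$\mathsf C_t=Q_{x_t}(\psi_t,\psi_t),\qquad\Sigma_t=\int_t^\infty\mathsf C_udu .$$
With $Z=\langle V,\psi_t\rangle$, set
$$p_0(x_t,V)=-\tfrac12Z^\top\Sigma_t^{-1}Z,\qquad\chi(x_t)=\tfrac12\operatorname{tr}(\Sigma_t^{-1}\mathsf C_t).$$
These do not depend on the basis. Both are zero if $E^u=\{0\}$.

**Lemma A.6.** The functions $p_0$ and $\chi$ are tame. Moreover $-p_0\asymp\|\Pi^uV\|^2$, $S_t\chi=\log J_t+O(1)$, and
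$$\partial p_0+Dp_0[\hat{\mathsf L}V]+\tfrac12Q:(D^2p_0+Dp_0\otimes Dp_0)=-\chi. \tag{A.4}$$

*Proof.* Since $\psi=D\Phi_1(x)^*\psi_1$, smoothing and interpolation make all Sobolev norms uniformly equivalent on $Y_x$. Ellipticity and the lower bound on the density of $x$ then show that $\mathsf C_0$ and $\Sigma_0$ are uniformly positive and bounded, for an orthonormal basis. This gives $-p_0\asymp\|\Pi^uV\|^2$ and $\det\Sigma_t\asymp J_t^{-2}$. The formula for $S_t\chi$ follows from $\chi(x_t)=-\frac12\frac d{dt}\log\det\Sigma_t$.

The vector $Z$ is constant along solutions of $\dot V=\hat{\mathsf L}V$. So the first two terms of (A.4) sum to $-\frac12Z^\top\Sigma^{-1}\mathsf C\Sigma^{-1}Z$. This cancels the last term and leaves $\frac12Q:D^2p_0=-\chi$.

Smoothness along the flow follows from the equation for $\psi_t$. It remains to prove Hölder continuity. For $\tilde x$ near $x$, the space $Y_{\tilde x}$ is the graph of a map $\Theta(x,\tilde x)$ from $Y_x$ to the annihilator of $E^u_x$, of norm at most one. We have $D\Phi_\tau(\tilde x)=D\Phi_\tau(x)+O(\|x-\tilde x\|)$. Invariance therefore gives
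$$\|\Theta(x,\tilde x)\|\le\tfrac12\|\Theta(x_\tau,\tilde x_\tau)\|+C\|x-\tilde x\|.$$
Iterating this $c\log(1/\|x-\tilde x\|)$ times shows that $Y_x$ is Hölder.

In local Hölder bases, the map $\psi\mapsto\psi_1$ is the inverse of a uniformly invertible Hölder matrix. So $\psi_t$ has Hölder constant at most $Ce^{Ct}$, and (H) applies to $\Sigma_0$. ∎

Let $\tilde{\mathsf L}_xV=\hat{\mathsf L}_xV+Q_x(Dp_0(x,V),\cdot)$. The linearization of the left side of (A.4) at $p_0$ is
$$\mathcal Gp=\partial p+Dp[\tilde{\mathsf L}V]+\tfrac12Q:D^2p .$$

**Lemma A.7.** For every tame $q$ there are a tame $p$ and a tame $\kappa$ of degree zero with $\mathcal Gp-\kappa=q$. They depend linearly on $q$. If $q$ is even or odd in $V$, so is $p$, and $\kappa=0$ in the odd case.

*Proof.* We first show that the propagator $\tilde U_t$ of $\tilde{\mathsf L}$ contracts all of $H_0$ exponentially. Let $v_t=\tilde U_tv_0$ and $Z_t=\langle v_t,\psi_t\rangle$. Then $\dot Z=-\mathsf C\Sigma^{-1}Z$, so $\beta=\Sigma_t^{-1}Z_t$ is constant. Hence $\|\Pi^uv_t\|^2\asymp\beta^\top\Sigma_t\beta$ decays exponentially.

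Also $\dot v=\hat{\mathsf L}v-Q_{x_t}(\beta\cdot\psi_t,\cdot)$, and the forcing decays exponentially. Thus
$$(I-\Pi^u)v_{t+1}=\hat U_1(x_t)(I-\Pi^u)v_t+O(e^{-ct}\|v_0\|),$$
and the remaining component decays too.

The operator $\tilde{\mathsf L}_x-\mathsf A(x)$ has a tame kernel. By smoothing, $\tilde U_t$ and its adjoint therefore decay in every Sobolev norm. Duhamel's formula gives, for some $\alpha>0$,
$$\|\tilde U_t(x)^*-\tilde U_t(\tilde x)^*\|_{H^2\to L^2}\le Ce^{Ct}\|x-\tilde x\|^\alpha .$$

For $q$ homogeneous of degree $k\ge1$, define
$$p(x,V)=-\int_0^\infty q(x_t,\tilde U_tV)\,dt .$$
Its kernel is bounded in every Sobolev norm, and is Hölder by (H). It satisfies $\partial p+Dp[\tilde{\mathsf L}V]=q$, which also bounds its derivatives along the flow. So $p$ is tame.

The error $\mathcal Gp-q=\frac12Q:D^2p$ has degree $k-2$, and vanishes if $k=1$. Proceed downwards in the degree, and absorb the final constant term into $\kappa$. ∎

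Let $R_*=\log^2N$, and let $\zeta$ be the first grid time at which $\|V_t\|>R_*$. Let $f=zF+z'$, with $(z,z')$ in a bounded subset of $\mathbb R^2$.

**Proposition A.8.** There are tame polynomials $p_j$, $j\ge1$, and tame functions $\kappa_j(x)$, $j\ge0$, all polynomial in $(h,z,z')$, with
$$\kappa_0=f-\chi,\qquad\kappa_j=0\ \text{ for odd }j,$$
and with the following property. Fix $M\ge1$ and put
$$\kappa=\sum_{j\le2M}\sigma^j\kappa_j,\qquad G_t=\mathbf 1_{\{\|V_t\|\le2R_*\}}\exp\sum_{j\le2M}\sigma^jp_j(x_{\theta_t},V_t),$$
$$\Omega_t=\exp\Big(\int_0^tf(\mu_u)du-S_{\theta_t}\kappa(x)\Big).$$
Then, at grid times $t<\zeta$,
$$\mathbb E[\Omega_{t+\Delta}G_{t+\Delta}\mid\mathcal F_t]=\Omega_tG_t\exp\big(O(\Delta N^{-M})\big). \tag{A.5}$$

*Proof.* By the Markov property we may take $t=0$. Write $\mu=x+\sigma V$ with $\|V\|\le R_*$, and set $\vartheta=\theta_\Delta$ and $V'=V_\Delta$. Recall that $\Delta=h\sigma^2$.

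*Step 1: cumulants.* Let $k_j(y,\mu,\Delta)$ be the $j$th cumulant tensor of $\delta_{y+a_\mu(y)\Delta+b_\mu(y)W_\Delta}-\delta_y$. Test it against smooth kernels and apply Taylor's formula. Since odd Gaussian moments vanish, we obtain an expansion to any order in positive integer powers of $\Delta$. Its coefficients are derivatives of $\delta_y^{\otimes j}$ multiplied by polynomials in $a_\mu(y)$ and $\Gamma_\mu(y)$.

The particles move independently during one step. So the cumulants of $V'-V$ are
$$K_1=\sigma^{-1}\Big(\int k_1\,d\mu-(x_\vartheta-x)\Big),\qquad K_j=\sigma^{j-2}\int k_j\,d\mu\quad(j\ge2).$$
Substitute $\mu=x+\sigma V$ and $\vartheta=\Delta(1+\sigma\langle V,\omega_x\rangle)$. The terms $\Delta\dot x/\sigma$ in $K_1$ cancel.

In the Taylor coefficients, $V$ appears only through integrals against smooth kernels. Hence each $K_j/\Delta$, contracted with a tame kernel, has an expansion in nonnegative powers of $\sigma$ with tame coefficients that are polynomial in $h$. The remainder after order $k$ is $O(\sigma^{k+1}R_*^C)$. The leading terms are
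$$K_1/\Delta:\ \hat{\mathsf L}_xV,\qquad K_2/\Delta:\ Q_x,\qquad K_j/\Delta:\ 0\quad(j\ge3). \tag{A.6}$$

*Step 2: one step of the chain.* Let the $p_j$ and $\kappa_j$ be tame, and $p=\sum_{j\le2M}\sigma^jp_j$. By Lemma A.2, $\|V'-V\|/\sqrt\Delta$ has Gaussian tails. Also $G_\Delta/G_0\le e^{CR_*^2}$. The event $\|V'-V\|>1/R_*$ therefore contributes $O(\Delta N^{-k})$ to $\mathbb E[G_\Delta/G_0]$, for every $k$. The same holds for its contribution to any moment of $V'-V$.

Off this event, expand $\exp(p(x_\vartheta,V')-p(x,V))$ in $(\vartheta,V'-V)$. The exponent is bounded, and derivatives of any fixed order are $O(R_*^C)$. The remainder of order $k\ge2$ has mean $O(\Delta^{k/2}R_*^C)$, which is $O(\Delta\sigma^{k-2}R_*^C)$.

Moments are sums of products of cumulants. By Step 1, the quantity
$$\Psi=\Delta^{-1}\log\mathbb E[G_\Delta/G_0]+f(x+\sigma V)-\Delta^{-1}S_\vartheta\kappa(x)$$
thus satisfies $\Psi=\sum_{j\le2M}\sigma^j\Psi_j+O(\sigma^{2M+1}R_*^C)$, with tame $\Psi_j$.

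A product of two or more cumulants or factors $\vartheta$ carries an extra factor $\Delta=h\sigma^2$. So do the nonlinear terms of the logarithm. By (A.4) and (A.6),
$$\Psi_0=f-\chi-\kappa_0,\qquad\Psi_j=\mathcal Gp_j-\kappa_j-q_j\quad(j\ge1),$$
where $q_j$ is tame and involves only the $p_i$ and $\kappa_i$ with $i<j$.

*Step 3: induction.* Choose $p_j$ and $\kappa_j$ successively by Lemma A.7, so that every $\Psi_j$ vanishes. These choices do not depend on $M$, and they give (A.5).

The formal substitution $(\sigma,V)\mapsto(-\sigma,-V)$ fixes $\mu$, $\Delta$ and $\vartheta$, and multiplies $K_j$ by $(-1)^j$. By induction, $q_j$ and $p_j$ have the parity of $j$ as functions of $V$. Hence $\kappa_j=0$ for odd $j$. ∎

### A.6. The Probability of Following an Orbit

By Lemma A.6, when $\|V_t\|\le2R_*$,
$$\tfrac12e^{-C\|\Pi^uV_t\|^2}\le G_t\le2e^{-c\|\Pi^uV_t\|^2}. \tag{A.7}$$

**Lemma A.9.** Let $[t,t']$ be $R$-quiet, with $R\ge1$, and suppose that $\|V\|\le2R_*$ on it. Then
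$$\|\Pi^uV_t\|\le Ce^{-c(t'-t)}\|\Pi^uV_{t'}\|+CR\qquad\text{if }t'\ge t+1, \tag{A.8}$$
$$\|V_{t'}\|\le Ce^{-c(t'-t)}\|V_t\|+C\|\Pi^uV_{t'}\|+CR. \tag{A.9}$$

*Proof.* Take $t=0$ and $u\le2$, and write $\theta_u=u+\sigma e_u$, so that $e_u=O(R_*)$. Since $\sigma R_*^2\le1$, Taylor's formula gives
$$V_u=D\Phi_uV_0-e_u\dot x_u+O(R).$$
Substituting in (A.2) shows that $e_u$ solves the integral form of the equation in (A.3), up to $O(R)$. By Gronwall's lemma, $V_u=\hat U_uV_0+O(R)$. This proves (A.9) for short intervals.

For $u\in[1,2]$, Lemma A.1 lets us replace $\hat U_u$ by $\hat U_{\theta_u}$. Cut $[t,t']$ into intervals of such lengths. Iterating the unstable component backwards gives (A.8). Iterating the component in $\ker\Pi^u$ forwards, with (A.8) at the intermediate times, gives (A.9). ∎

Let $T_j$ be the first grid time at which $\theta\ge j$, and put $\mathsf m_j=\mathbb E[\Omega_{T_j};\,T_j<\zeta]$.

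**Proposition A.10.** For integers $L\le N^M$ and every initial configuration, $\mathsf m_L\le N^C$. If $\|V_0\|$ is bounded by a fixed constant, then also $\mathsf m_L\ge c$.

*Proof.* Before $\zeta$, the phase has speed between $1/2$ and $2$. So (A.5) and optional stopping give
$$cG_0\le\mathbb E[\Omega_\nu G_\nu]\le CG_0\qquad\text{for stopping times }\nu\le T_L\wedge\zeta. \tag{A.10}$$
Let $\ell=\lceil\sqrt{\log N}\rceil$. Then $e^{C\ell}=N^{o(1)}$ and $e^{-c\ell}R_*\to0$. For $j\le\ell$ we have $\mathsf m_j\le e^{C\ell}$.

For $j>\ell$, consider the interval of length $3\ell$ that starts at $T_{j-\ell}$. If it is $\ell$-quiet and $T_j<\zeta$, then (A.7) and (A.8) give $G_{T_{j-\ell}}\ge N^{-C}$. The conditional probability that it is not $\ell$-quiet is at most $C\ell N^{-c}$. By (A.10),
$$\mathsf m_j\le e^{C\ell}\big(N^C+C\ell N^{-c}\mathsf m_{j-\ell}\big)\le N^{C+1}+\tfrac12\mathsf m_{j-\ell}.$$
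This proves the upper bound.

For the lower bound, consider an exit with $T_{j-1}<\zeta\le T_j$, and let $j'=\max(j-\ell,0)$. Suppose that the interval of length $3\ell$ starting at $T_{j'}$ is $(\log N)$-quiet. Then either $G_\zeta=0$, or (A.9) gives $\|\Pi^uV_\zeta\|\ge cR_*$. When $j'=0$, this uses the bound on $V_0$. In both cases $G_\zeta\le2e^{-c\log^4N}$.

The interval fails to be $(\log N)$-quiet with conditional probability at most $C\ell e^{-c\log^2N}$. Using the upper bound on $\mathsf m_{j'}$ and summing over $j$,
$$\mathbb E[\Omega_\zeta G_\zeta;\,\zeta\le T_L]\le LN^Ce^{-c\log^2N}\to0 .$$
Since $G_0\ge c$ and $G\le2$, (A.10) with $\nu=T_L\wedge\zeta$ gives $\mathsf m_L\ge c$. ∎

**Corollary A.11.** For $f=0$, $P(\kappa)\le CN^{-M}\log N$. In particular, $P(-\chi)\le0$.

*Proof.* Let $L=N^M$. Proposition A.5(3), with length zero, covers $\Lambda$ by $N^C$ balls of radius $\sigma$ centred in $\Lambda$. By Proposition A.5(2), one of these balls $B$ satisfies
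$$\sum_{x\in\mathcal E_L\cap B}e^{S_L\kappa(x)}\ge N^{-C}e^{LP(\kappa)}.$$
Choose an initial empirical measure within $C\sigma$ of its centre. One exists, because an independent sample has mean square error $O(\sigma^2)$.

For each $x\in\mathcal E_L\cap B$, Proposition A.10 shows that the event $\{T_L<\zeta\}$, with reference point $x$, has probability at least $ce^{S_L\kappa(x)}$.

These events are disjoint. If two occurred, the two reference orbits would be $C\sigma R_*$-close on $[0,L]$ after a continuous time change. By Lemma A.4(b) they would be $C\sigma R_*$-close without it, contradicting separation.

Thus $N^{-C}e^{LP(\kappa)}\le1$. Letting $N\to\infty$ gives the last claim. ∎

### A.7. Proof of Theorem 3.2

Fix $m$ and take $M=2m+2$.

*Step 1: the coefficients.* By Lemma A.6, $\rho(\chi)=\rho(\log J_1)$ for every invariant $\rho$. By Corollary A.11 and Proposition A.5, $\Lambda_i$ carries an SRB measure exactly when $P(-\chi)=0$, and that measure is then unique. On the other basic sets $P(-\chi)<0$.

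For $i\le r$, let $\mathscr P(1/N,h,z,z')=P(\kappa)$. Since the odd $\kappa_j$ vanish, $\mathscr P$ is analytic in its four arguments. Define
$$\gamma_i=\frac{\partial_z\mathscr P}{\partial_{z'}\mathscr P}(1/N,h,0,0).$$
At $1/N=0$ the numerator is $\rho_i(F)$ and the denominator is $1$. Hence, uniformly in $h$,
$$\gamma_i=\sum_{j<m}c_{ij}(h)N^{-j}+O(N^{-m}),\qquad c_{i0}=\rho_i(F). \tag{A.11}$$
By the chain rule, $c_{ij}$ is polynomial in $h$ and involves only $\kappa_0,\dots,\kappa_{2j}$. It therefore does not depend on $m$.

For $f=z(F-\gamma_i)$ with $|z|\le1$, the first derivative of the pressure in $z$ vanishes at zero. Corollary A.11 gives
$$P(\kappa)\le CN^{-M}\log N+Cz^2. \tag{A.12}$$

*Step 2: visits to the basic sets.* Suppose first that $T\le N^{2m+1}$. By Lemma A.2, we may restrict to the event that $[0,T]$ is $(\log N)$-quiet. At integer times, $\mu$ is then a $(\sigma\log N)$-pseudo-orbit that stays in $\mathcal U$.

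Choose open neighbourhoods $O_i$ of the $\Lambda_i$, of radius much smaller than $\delta_0$ and than the distances between the basic sets. Every point of the compact set $\mathcal U\setminus\bigcup_iO_i$ has a neighbourhood that no sufficiently fine pseudo-orbit visits twice, since the point is not chain recurrent. So $\mu$ is outside $\bigcup_iO_i$ at a bounded number of integer times.

Call an interval with integer endpoints a *visit* to $O_i$ if $\mu$ is in $O_i$ at all its integer times. The pseudo-orbit cannot pass between different $O_i$ in one step. Thus, apart from a set of bounded length, $[0,T]$ is the union of a bounded number of visits. Throughout a visit to $O_i$ with $i\le r$, we have $\iota(\mu_t)=i$.

*Step 3: an exponential moment.* Fix $i$ and integers $t_1<t_2\le T$, and put $u=t_2-t_1$. Let $\mathcal V$ be the event that $[t_1,t_2]$ is a $(\log N)$-quiet visit to $O_i$. We claim that
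$$\mathbb E\Big[\exp\Big(\int_{t_1}^{t_2}f(\mu_t)dt\Big);\,\mathcal V\Big]\le N^C\sup_{u/2\le L\le2u}e^{LP(\kappa)}. \tag{A.13}$$
Let $\ell=\lceil K\log N\rceil$, with $K$ a large constant. The claim is trivial if $u\le10\ell$.

Otherwise, extend the sequence $\mu_{t_1+j\tau}$ at both ends by orbits of $\Lambda_i$, and apply Lemma A.4(a). We obtain $\tilde x\in\Lambda_i$ and a piecewise linear $\alpha$, with $\alpha(t_1+\ell)=0$, such that
$$\|\mu_t-\tilde x_{\alpha(t)}\|+|\alpha'(t)-1|\le C\sigma\log N\qquad\text{on }[t_1+\ell,t_2-\ell].$$
Let $L=\lfloor\alpha(t_2-\ell)\rfloor-1$, which lies in $[u/2,2u]$. We may replace $\tilde x$ by a point $x$ of the $(L+2,\sigma)$-spanning set of Proposition A.5(3).

Start (A.2) at time $t_1+\ell$ with reference point $x$. Unless $\Lambda_i$ is an equilibrium, the error $e=\theta-\alpha$ starts at zero and obeys
$$e_{t+\Delta}=(1-\Delta)e_t+\Delta\,O(e_t^2+\sigma\log N).$$
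So $e_t=O(\sigma\log N)$, and $\|V_t\|\le C\log N<R_*$. At an equilibrium this last bound is immediate.

Consequently $T_L<\zeta$, and the phase reaches $L$ within a bounded time of $t_2-\ell$. On $\mathcal V$ we therefore have, for some $L$ and $x$,
$$\exp\Big(\int_{t_1}^{t_2}f(\mu_t)dt\Big)\le N^Ce^{S_{L+2}\kappa(x)}\,\Omega_{T_L}\mathbf 1_{\{T_L<\zeta\}}.$$
Sum over the deterministic set of pairs $(L,x)$. The Markov property at $t_1+\ell$, Proposition A.10 and Proposition A.5(3) give (A.13).

*Step 4: concentration.* For $i>r$, take $f=0$. Then $P(\kappa)\le-c$ for large $N$. By (A.13) and a union bound over $t_1,t_2$, every visit to such an $O_i$ has length at most $C\log N$, outside an event of probability $O(N^{-2m})$. Taking $T=N$ shows that $r\ge1$.

For $i\le r$ and $u\ge\log N$, take $f=z(F-\gamma_i)$ with $z=\pm\sqrt{(\log N)/u}$. By (A.12), the right side of (A.13) is at most $N^C$. Markov's inequality gives
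$$\mathbb P\Big(\mathcal V,\ \Big|\int_{t_1}^{t_2}(F(\mu_t)-\gamma_i)dt\Big|>K'\sqrt{u\log N}\Big)\le2N^{C-K'} .$$
Choose $K'$ large, take another union bound, and add the boundedly many visits. Outside an event of probability $O(N^{-2m})$,
$$\Big|\int_0^T\big(F(\mu_t)-\gamma_{\iota(\mu_t)}\big)dt\Big|\le C\big(\sqrt{T\log N}+\log N\big).$$
The integrand is bounded, so (A.11) yields (3.1) for $\log N\le T\le N^{2m+1}$. For $T<\log N$, (3.1) is trivial.

*Step 5: longer horizons.* Divide $[0,T]$ into intervals with integer lengths between $N^{2m+1}/3$ and $N^{2m+1}$. Apply Lemma A.2 with $R$ a small multiple of $\sqrt N$. It shows that each interval starts in $\mathcal U$, except with probability $CTe^{-cN}$. This is $O(N^{-2m})$ when $T\le e^{\sqrt N}$, and the exceptional event is empty when $\mathcal U=\mathcal P$.

By Step 4, the average error on each interval has mean square $O(N^{-2m})$. Minkowski's inequality completes the proof. ∎
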